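# Non-Coherent One-Shot Transmission of Correlated Random Variables Can Require Exponentially More Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver estimates one random variable with the help of sensors that use Gaussian channels with unlimited bandwidth, noiseless feedback and a mean energy constraint. We compare coherent channels with non-coherent ones, whose phases are unknown and independent from use to use. The two have the same capacity per unit energy, yet for one-shot transmission from two sensors they can be exponentially far apart. For any unit-variance law of the variable, any $\varepsilon>0$ and all large $k$, we construct two correlated observations for which coherent energy $O(k)$ gives mean squared error at most $\varepsilon$, while every non-coherent protocol of energy $e^k$ has error at least $1-\varepsilon$. This holds on sum and parallel channels and for any number of rounds. The observations are specially built and have very large alphabets. The exponential order is the largest possible, since non-coherent protocols can simulate coherent ones to any fixed accuracy at exponential cost. For one sensor, the cost is at most an additive logarithm. For a directly observed sample with bounded density and finite variance, the least non-coherent energy at distortion $e^{-2R}$ is $R+(1+o(1))\log R$ in units of $N_0$.

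**Index Terms.** Distributed estimation, joint source-channel coding, feedback, non-coherent detection, energy complexity.

## I. Introduction

Consider battery-powered sensors that wake up, report on a single realization of a physical quantity, and go back to sleep. They cannot code across realizations. They do have many signal dimensions and a feedback link, so the scarce resource is energy. We measure it in units of $N_0$, and logarithms are natural.

For one sensor holding a standard Gaussian sample, Goblick's bound [2] relates energy $\mathcal E$ and distortion $D$ by $D\ge e^{-2\mathcal E}$. Linear feedback attains it on a coherent wideband channel [3]. Coherent limits for bits, general sources and pairs of sources are studied in [8]–[10].

Ünsal and Knopp [1] pointed out that such short reports leave no room for channel estimation, and posed the problem for one and two sensors with unknown phases. Their lower bounds reveal the phases to the receiver. Their non-coherent protocol, adapted from Yamamoto and Itoh [4], reaches half of Goblick's exponent, and their analysis of a third round gives no improvement. This leaves a basic question: are the known-channel limits the right benchmark for non-coherent one-shot transmission?

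Existing theory suggests that they are. Channel knowledge does not change the wideband capacity per unit energy [5], [6]. For $k$ bits over Rayleigh fading without feedback, its absence only raises the second-order energy term from order $k^{1/2}$ to $k^{2/3}(\log k)^{1/3}$ [7]. We show that the benchmark is accurate to a logarithm for one sensor, but can be off exponentially for two.

The closest work is in communication complexity. Braverman and Mao [11] showed that energy over binary channels of adjustable noise is equivalent to external information cost. Ganor, Kol and Raz [12] separated that cost exponentially from communication, for a search problem. Lower bounds on communication do not bound non-coherent energy, because silence is free and one pulse can be placed among arbitrarily many slots. In particular, steering a path at a hidden layer of a tree, the operation underlying [12], takes only one pulse.

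### A. Outline and Contributions

Section II describes the models. Section III gives the main result, the exponential gap (Theorem 1). Sections IV and V determine the single-sensor penalty (Theorems 2 and 3). Section VI gives the coherent protocol for Theorem 1 and the exponential simulation (Theorem 4). Longer derivations are in the Appendix.

The construction borrows hidden layers from [12], tables correlated on selected leaves from Rao and Sinha [13], and a hidden scale from lower bounds for integer comparison [14]. The reduction in Lemma 1 uses the density-restoring partition of [15] and an estimate in the spirit of global hypercontractivity [16]. The main new step is Lemma 2, which controls non-coherent protocols of arbitrary length.

## II. Model Descriptions

### A. Channel models

The sum channel and the parallel channels are, respectively,

$$Y_t=h_{1,t}X_{1,t}+h_{2,t}X_{2,t}+Z_t,\qquad Y_{m,t}=h_{m,t}X_{m,t}+Z_{m,t}\quad(m=1,2),$$

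with independent $\mathcal{CN}(0,1)$ noises. A channel is *coherent* if $h_{m,t}=1$. It is *non-coherent* if the $h_{m,t}$ are independent, uniform on the unit circle, and unknown to everyone.

A protocol has a finite but arbitrary number of slots. Each input of sensor $m$ is a function of its observation $U_m$ and all earlier outputs. The receiver forms an estimate $\hat\theta$ of a real variable $\theta$. The energy and distortion are

$$\mathcal E=\mathbb E\sum_{m,t}|X_{m,t}|^2,\qquad D=\mathbb E(\theta-\hat\theta)^2 .$$

Randomized protocols are included, since an idle slot gives everyone a common continuous random variable.

### B. Source models

In *source model I*, one sensor observes a variable $U$ jointly distributed with $\theta$.

In *source model II*, two sensors see parts of a field of signs, and a sign $\vartheta\in\{\pm1\}$ determines whether their readings agree. The parameters are a small $p>0$ and integers $L$, $n$ and $\Gamma\ge2L+2$. Put

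$$\lambda=1+\sqrt{2\log(1/p)},\qquad \ell=\lceil p^{-2}\rceil .$$

The field lives on the leaves of a tree of depth $4\Gamma^{n\Gamma}$, with the root on level 0. The children of a node are indexed by $(\sigma,j)\in\{\pm1\}\times\{1,\dots,\ell\}$, and $\sigma$ is called the *direction* of the step. The following choices use independent randomness.

1. **Positions.** Choose integers $y\in[\Gamma^{n\Gamma},2\Gamma^{n\Gamma})$ and $\kappa\in[0,n\Gamma)$ uniformly. Put $g=\Gamma^\kappa$, and choose an integer $x$ uniformly subject to $\lfloor x/g\rfloor=\lfloor y/g\rfloor$. Set $r_0=y$ and $r_i=x+(i+1)g$ for $1\le i\le2L$. Then
$$g\le r_j-r_i<\Gamma g\qquad(0\le i<j\le 2L).\tag{1}$$
2. **Guides.** Each node $v$ on levels $r_1,r_3,\dots,r_{2L-1}$ has a fair sign $\xi_v$. The *score* of a leaf is $L^{-1/2}\sum_i\sigma_i\xi_{v_i}$, where the $v_i$ are its ancestors on these levels and $\sigma_i$ is the direction in which its path leaves $v_i$. Let $\mathcal A$ be the set of leaves with score at least $\lambda$.
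3. **Marks.** Each node $c$ on level $y$ has a Bernoulli($p$) mark $B_c$. Each leaf below a node with $B_c=1$ is put in a set $\mathcal B$ with probability $p$.
4. **Field.** Each leaf $z$ has a fair sign $f_z$. Put $G_z=\vartheta f_z\mathbf 1\{z\in\mathcal B\}$.

The observations are

$$U_1=\big(\kappa,x,\xi,(f_z)_{z\in\mathcal A}\big),\qquad U_2=\big(y,(B_c),G\big).$$

### C. Discussion

Let $P_a$ be the output law of one link with input $a$. Convexity gives the first bound below for either kind of channel. The second holds for the non-coherent channel:

$$\mathrm{KL}(P_a\|P_0)\le|a|^2,\qquad \mathrm{TV}(P_a,P_0)\le|a|^2.\tag{2}$$

To see it, expand the noise density shifted by $ha$ to first order. The remainder has $L^1$ norm at most $2|ha|^2$, and the linear term averages to zero. On a coherent link, the total variation is instead of order $|a|$ for small $a$. This difference drives the gap.

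Parallel channels simulate the sum channel with twice the energy: scale the inputs by $\sqrt2$ and form $(Y_{1,t}+Y_{2,t})/\sqrt2$. We list their outputs alternately as $\omega=(\omega_1,\dots,\omega_N)$, and write $Q$ for the law of $\omega$ under silence. Given the observations, $\omega$ has density

$$\alpha(U_1,\omega)\,\beta(U_2,\omega)$$

with respect to $Q$. Each factor is the product of the likelihood ratios in one sensor's slots and has $Q$-mean one.

A protocol is *capped at $E$* if neither sensor ever spends more than $E$, whatever the observations and outputs. Silencing a sensor just before it would exceed $E$ changes a run with probability at most $\mathcal E/E$. For a capped protocol and fixed observations, $\mathbb E\log\alpha\le E$ by (2), and $\mathbb E(\log\alpha)_-\le\mathbb E[1/\alpha]\le1$. Hence, for $K>1$,

$$\Pr(\alpha>K),\ \Pr(\beta>K)\le\frac{E+1}{\log K}.\tag{3}$$

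## III. Distortion Bounds in Sum and Parallel Channels

**Theorem 1.** Fix a law for $\theta$ with mean zero and variance one, and fix $\varepsilon>0$. There is a constant $C$ such that, for every large enough $k$, there are finite-alphabet observations $U_1,U_2$ for which the following hold on both the sum channel and the parallel channels.

- (a) A coherent protocol has $\mathcal E\le Ck$ and $D\le\varepsilon$.
- (b) Every non-coherent protocol with $\mathcal E\le e^k$ has $D\ge1-\varepsilon$.

The proof of (b) uses the law of the gains only through (2). It therefore covers all i.i.d. unknown gains with zero mean and unit second moment, including Rayleigh fading. It also covers slots that are vectors sharing one phase, as in the protocol of [1].

### A. Two lemmas for source model II

Fix $\varepsilon\in(0,1/4)$ and put

$$E=p^{-1/9},\quad q=\Big\lceil\frac{2(E+1)}\varepsilon\Big\rceil,\quad K=e^{q/2},\quad n=\lceil K^8\rceil,\quad M=2qn .$$

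Consider a non-coherent protocol on parallel channels, capped at $E$. Let $P_+$ and $P_-$ be the laws of $\omega$ for $\vartheta=\pm1$.

The *decoupled source* forms $G$ from an independent copy of $f$. Let $\mathbb P_0$ be the joint law of this source and the outputs of the protocol. Let $\mathbb Q$ be the law of the same source with an independent $\omega\sim Q$. By (2), $\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le2E$. Data processing gives, for every event $\Omega$,

$$\mathbb P_0(\Omega)\le\frac{2E+1}{\log(1/\mathbb Q(\Omega))}.\tag{4}$$

In particular, $\mathbb Q(\Omega)\le e^{-q}$ implies $\mathbb P_0(\Omega)\le\varepsilon$.

Define a coarse description $\Xi$ of the positions by

$$J=\lfloor\kappa/\Gamma\rfloor,\qquad y^{(j)}=\lfloor y/\Gamma^{j\Gamma}\rfloor,\qquad \Xi=(J,y^{(J+1)}).$$

The first lemma says that learning $\vartheta$ requires finding a leaf seen by both sensors, within a list that depends on the positions only through $\Xi$.

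**Lemma 1.** For $p$ small enough in terms of $\varepsilon$, there are sets of leaves $\mathcal H=\mathcal H(U_2,\omega)\subseteq\mathcal B$ and $\mathcal L=\mathcal L(\Xi,\omega)$, with $|\mathcal H|\le2q$ and $|\mathcal L|\le M$, such that

$$\mathrm{TV}(P_+,P_-)\le9\varepsilon+\mathbb P_0(\mathcal H\cap\mathcal L\cap\mathcal A\ne\emptyset).$$

**Lemma 2.** For $p$ small enough in terms of $\varepsilon$, there are $L\ge16\lambda^2$ and $\Gamma$, depending only on $\varepsilon$ and $p$, such that all sets of this form satisfy

$$\mathbb P_0(\mathcal H\cap\mathcal L\cap\mathcal A\ne\emptyset)\le17\varepsilon .$$

The proofs are in Appendices I–III. The idea of Lemma 2 is that, at a random scale, a protocol crosses the levels $r_0,\dots,r_{2L}$ in one of two ways. It may fix the whole passage at once, which leaves the sensors searching for a coincidence of two independent rare events. Otherwise it crosses in many unpredictable steps, and by (2) bounded energy influences too few of these to change the score.

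### B. Proof of Theorem 1

Choose a quantizer with $2^m$ cells whose conditional mean $\bar\theta$ is bounded and satisfies $\mathbb E(\theta-\bar\theta)^2\le\varepsilon/2$. Write the cell index as $m$ signs. Carry each sign by an independent copy of source model II with $p=e^{-10k}$, taking the other parameters from the lemmas at an accuracy $\varepsilon'$.

Section VI-A recovers each sign coherently with energy $O(k)$ and error probability tending to zero. This proves (a).

For (b), pass to parallel channels and cap the protocol at $E=e^{10k/9}$. The run changes with probability at most $2e^{-k/9}$. Fix all copies but one. The lemmas show that flipping the remaining sign changes the output law by at most $26\varepsilon'$ in total variation. Changing one sign at a time, we find that the original law of $(\bar\theta,\omega)$ is within $26m\varepsilon'+2e^{-k/9}$ of a product law with the same first marginal.

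The best estimate is $\hat\theta=\mathbb E[\theta|\omega]=\mathbb E[\bar\theta|\omega]$. Since $\mathbb E\bar\theta=0$,

$$1-D\le\mathbb E[\bar\theta\hat\theta]\le2\|\bar\theta\|_\infty^2\,\big(26m\varepsilon'+2e^{-k/9}\big).$$

Take $\varepsilon'$ small and then $k$ large. ∎

## IV. Distortion Bound for a Single Sensor

For a non-coherent pulse of energy $s$, the log-likelihood ratio against silence is

$$\Lambda_s=-s+\log I_0(2\sqrt s\,|Y|),$$

where $I_0$ is the modified Bessel function. Take $Y$ to be the output of that pulse, and let $w(s)=s-\mathbb E\Lambda_s$ be the energy lost to the unknown phase.

**Lemma 3.** For all $s\ge0$, we have $\mathbb E|\Lambda_s|\le3s$ and $w(s)\ge c\log(1+s)$, where $c>0$ is absolute. For $s\ge1$:

- $w(s)=\frac12\log s+O(1)$;
- $\mathbb E|\Lambda_s-s|^j\le C_js^{j/2}$ for each $j\ge1$;
- $\Lambda_s$ has density at most $C/\sqrt s$.

**Theorem 2.** In source model I, let $U=\theta$ have bounded density. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending on $\varepsilon$ and the density bound, such that every non-coherent protocol with $D\le e^{-2R}$, $R\ge1$, has

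$$\mathcal E\ge R+(1-\varepsilon)\log R-C .$$

Both statements are derived in Appendix IV.

## V. Asymptotic Optimality of a Two-Way Protocol for a Single Sensor

The protocol uses pulses of energy roughly $R,R^{1/2},R^{1/4},\dots$. Their losses add up to $(\frac12+\frac14+\cdots)\log R$, which matches Theorem 2.

**Lemma 4.** For every $\varepsilon>0$, a finite-alphabet message of entropy $H$ can be sent non-coherently with arbitrarily small error probability and energy at most $H+(1+\varepsilon)\log(1+H)+C_\varepsilon$.

*Proof.* We first give a rule for raising an accumulated log-likelihood ratio to a threshold. Choose $a>1/2$ with $\frac12+(1+\varepsilon)a<1+\varepsilon$, and a large $r_*$. Let $r>0$ be the remaining gap.

- If $r\ge r_*$, send a pulse of energy $s=r-r^a$. Repeat the rule if the new gap lies in $(0,2r^a]$.
- If $r<r_*$, or if that pulse leaves a gap above $2r^a$, finish with unit pulses.

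Unit pulses produce a random walk with positive drift and finite variance. They close a gap $r$ with mean energy $O(1+r)$, by Wald's identity and the boundedness of the mean overshoot [20].

Let $F(r)$ be the mean energy of the rule minus $r$. After a large pulse, the gap is $r'=r-\Lambda_s$, so $s=r-\mathbb Er'+w(s)$. By the moment bounds in Lemma 3, the event $r'\notin[0,2r^a]$ contributes $O(1)$ to $\mathbb E(1+|r'|)$. Thus, for $r\ge r_*$,

$$F(r)\le\tfrac12\log r+C+\sup_{0\le r'\le2r^a}F(r')_+,$$

with $C$ independent of $r_*$. For large $r_*$, induction on $\lceil r\rceil$ gives $F(r)\le(1+\varepsilon)\log(1+r)+C_\varepsilon$.

Now give each message $i$, of probability $\pi_i$, its own slot in every round and the threshold $\log(1/\pi_i)$. The sensor follows the rule in the slots of the true message and is otherwise silent. The receiver runs the rule for every message as though it were the true one.

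For a false message, the likelihood ratio is a mean-one martingale, so it reaches its threshold with probability at most $\pi_i$. After enough rounds, the true message has passed with probability arbitrarily close to one. At most one false message passes on average.

While several messages remain, repeat the test on the survivors with threshold 1. A false message survives each repetition with probability at most $1/e$. There are thus fewer than two repetitions on average, each of mean energy $O(1)$. Limit their number to a large constant, and average over $i$ using Jensen's inequality. ∎

**Theorem 3.** Consider source model I with $\mathbb E\theta^2<\infty$.

- (a) If a coherent protocol achieves $(\mathcal E,D)$, then for every $D'>D$ and $\varepsilon>0$, a non-coherent protocol achieves distortion $D'$ with energy at most $\mathcal E+(2+\varepsilon)\log(1+\mathcal E)+C_\varepsilon$.
- (b) If $U=\theta$ has bounded density, the infimum of non-coherent energy at distortion $e^{-2R}$ is $R+(1+o(1))\log R$ as $R\to\infty$.

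*Proof.* (a) Quantize $\hat\theta$ to finitely many values at negligible cost in distortion. By (2), $I(U;\hat\theta)\le\mathcal E$. The strong functional representation lemma [18] writes $\hat\theta$ as a function of $U$ and an independent variable $S$, with

$$H(\hat\theta|S)\le I(U;\hat\theta)+\log\big(1+I(U;\hat\theta)\big)+O(1).$$

Generate $S$ from an idle slot and apply Lemma 4 given $S$. A sufficiently long common deadline adds negligible error probability.

(b) Quantize $\theta$ with step $e^{-R}$ and clip far in the tails. The distortion is at most $e^{-2R}/2$, and finite variance gives entropy at most $R+O(1)$. Apply Lemma 4 and Theorem 2.

In both parts, decoding errors add vanishing distortion, because the estimates take finitely many values and $\theta^2$ is integrable. ∎

## VI. Protocols for Two Correlated Sources

### A. A coherent protocol for source model II

The receiver walks down the tree, and the sensors follow through feedback. At each node $v$, sensor 1 has one slot, and the sign of the real part of its output gives $\sigma$. Sensor 2 then has $\ell$ slots, and the one with the largest real part gives $j$.

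Sensor 1 sends $4\lambda\xi_v/\sqrt L$ if $v$ has a guide and is otherwise silent. It spends $16\lambda^2$ in total. The $L$ terms $\sigma\xi_v$ are independent, with mean $\operatorname{erf}(4\lambda/\sqrt L)\ge2\lambda/\sqrt L$. By Chebyshev's inequality, the final leaf lies in $\mathcal A$ except with probability $\lambda^{-2}$.

Sensor 2 sends two pulses, each of energy $4\log\ell$. On entering level $y$, it points to a marked child in direction $\sigma$. On entering the last level, it points to such a child in $\mathcal B$. Each time, given earlier success, a suitable child is missing with probability at most $(1-p)^\ell$, and the pulse is misread with probability at most $1/\ell$.

At the final leaf $z$, the sensors in turn send $f_z$ and $G_z$, if available, with amplitude $\sqrt{\log(1/p)}$. The receiver multiplies the two detected signs. The energy is at most $(50+o(1))\log(1/p)$, and the error probability tends to zero with $p$, uniformly in $L\ge16\lambda^2$, $n$ and $\Gamma$. The sensors never transmit together, so the protocol works on both channel models and uses no beamforming.

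### B. Non-coherent simulation of a coherent protocol

The next bound uses rejection sampling, as in Braverman's exponential compression theorem [17].

**Theorem 4.** Let $\varepsilon\in(0,1/4)$. For any two-sensor source and any coherent protocol of energy $\mathcal E$, a non-coherent protocol of energy at most $\exp(C(1+\mathcal E)/\varepsilon^2)$ reproduces the law of $(\theta,\hat\theta)$ within total variation $5\varepsilon$. Here $C$ is absolute. If $|\theta|\le1$, the distortion need increase by at most $20\varepsilon$.

*Proof.* Pass to parallel channels and cap at $E=2(1+\mathcal E)/\varepsilon$, at a cost $\varepsilon$ in total variation. Put $K=e^{(E+1)/\varepsilon}$.

In each trial, generate $\omega\sim Q$ from idle slots. The sensors accept independently, with probabilities $\alpha\mathbf 1\{\alpha\le K\}/K$ and $\beta\mathbf 1\{\beta\le K\}/K$. By (3), for any observations, both accept with probability at least $1/(2K^2)$. The accepted $\omega$ is within $2\varepsilon$ of the desired law.

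Run $\lceil2K^2/\varepsilon\rceil$ trials and use the first accepted one. None is accepted with probability at most $\varepsilon$. Send each decision in its own slot by on-off keying with energy $s$, which errs with probability at most $e^{-s/4}$. With $s=O(\log(K/\varepsilon))$, all decisions arrive correctly except with probability $\varepsilon$. For the last claim, clip $\hat\theta$ to $[-1,1]$. ∎

## VII. Conclusion

With feedback, one sensor pays at most an additive logarithm for unknown phases. For a sample with bounded density and finite variance, the coefficient of that logarithm is exactly one. With two sensors, the penalty can be exponential, and this order is tight at fixed accuracy. Known-channel bounds therefore cannot, in general, determine non-coherent one-shot energy even up to a polynomial.

Theorem 1 is a worst-case statement. Its alphabets grow like an iterated exponential of $k$, and it asserts no gap for the Gaussian or uniform pairs of [1]. Whether much smaller sources show a comparable gap is left open.

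## VIII. Appendix

### Appendix I: An estimate for spread distributions

Write $G_T=\prod_{z\in T}G_z$, and likewise $f_T$. We use the Bonami inequality [19]: for independent fair signs and $r\ge2$,

$$\Big\|\sum_Tc_Tf_T\Big\|_r^2\le\sum_T(r-1)^{|T|}c_T^2 .$$

**Lemma 5.** Let $\pi$ be the law of finitely many independent symmetric variables $G_z\in\{0,\pm1\}$ with $\pi(G_z\ne0)\le p$. Let $q\ge2$ be an integer. Suppose that $d\mu/d\pi\le e^q$ and, for every $S$,

$$\mu(G_z\neq0\text{ for all }z\in S)\le(2p)^{|S|}.$$

Draw $G\sim\mu$ and replace its zeros by independent fair signs. Let $\rho$ be the density of the result relative to uniform signs. If $q^4\sqrt p$ is small enough in terms of $\varepsilon$, then $\|\rho-1\|_q\le\varepsilon/2$.

*Proof.* The Fourier coefficients of $\rho$ are $c_T=\mathbb E_\mu G_T$. Put $\gamma=2p$ and fix $1\le d\le q$. With sums restricted to $|T|=d$, define

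$$V(S)=\sum_{T\supseteq S}c_T^2,\qquad u_S=\sum_{T\supseteq S}c_TG_{T\setminus S},\qquad V_*=\max_{|S|\le d}\gamma^{-|S|/2}V(S).$$

Since $V(S)=\mathbb E_\mu[G_Su_S]$, the Cauchy–Schwarz and Hölder inequalities give

$$V(S)^2\le\gamma^{|S|}\,\mathbb E_\mu u_S^2\le e\,\gamma^{|S|}\|u_S\|^2_{L^{2q}(\pi)} .$$

The Bonami inequality, applied given the support of $G$, bounds the last squared norm by $(2q)^d\|Z\|_{L^q(\pi)}$, where $Z=\sum_{T\supseteq S}c_T^2\,|G_{T\setminus S}|$.

Expand $q-1$ of the factors in $\mathbb E_\pi Z^q$. Each term requires a set $O$ of at most $qd$ coordinates, disjoint from $S$, to be nonzero. Given this, the mean of the remaining factor is at most

$$\sum_{S'\subseteq O,\ |S\cup S'|\le d}p^{\,d-|S\cup S'|}\,V(S\cup S')\le(qd+1)^d\gamma^{d/2}V_* .$$

Since $\mathbb EZ^{q-1}\le\|Z\|_q^{q-1}$, the same quantity bounds $\|Z\|_q$. Maximizing over $S$ gives $V_*^2\le e(4q^3\sqrt\gamma)^dV_*$, and so $V(\emptyset)\le e(4q^3\sqrt\gamma)^d$.

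For higher degrees, the $G_T$ are orthogonal under $\pi$, with squared norms at most $p^{|T|}$. Bessel's inequality gives $\sum_Tp^{-|T|}c_T^2\le e^q$, the sum now running over all $T$. A last use of the Bonami inequality yields

$$\|\rho-1\|_q^2\le e\sum_{d=1}^q(4q^4\sqrt\gamma)^d+(eqp)^q .\qquad∎$$

### Appendix II: Proof of Lemma 1

Our parameters satisfy $q^4\sqrt p\to0$ as $p\to0$, and $2/K\le\varepsilon$.

**1) The set $\mathcal H$.** Fix $\omega$, $y$ and the marks, and let $\pi$ be the conditional prior law of $G$. Begin with $\mathcal R=\{G:\beta\le K\}$. While $\int_{\mathcal R}\beta\,d\pi\ge1/K$, do the following.

- Let $\mu$ be $\beta\pi$ restricted to $\mathcal R$ and normalized. Then $d\mu/d\pi\le K^2=e^q$.
- Choose a largest set $S$, possibly empty, and $\chi\in\{\pm1\}^S$ with $\mu(G|_S=\chi)\ge p^{|S|}$.
- Remove the *piece* $\mathcal R\cap\{G|_S=\chi\}$ from $\mathcal R$, and put $\mathcal H=S$ on it.

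Since $\pi(G|_S=\chi)\le(p/2)^{|S|}$, we have $2^{|\mathcal H|}\le K^2$, so $|\mathcal H|\le2q$. Under $\mu$ conditioned on the piece, the coordinates outside $S$ still have density at most $e^q$. Maximality of $S$ gives them the other hypothesis of Lemma 5.

Let $\mathcal G$ be the event that $G$ lies in a piece, and put $\mathcal H=\emptyset$ elsewhere. The final remainder $\mathcal R$ has $\mathbb P_0$-probability at most $\mathbb E_{\mathbb Q}\alpha/K=1/K$. Together with (3), this gives

$$\mathbb P_0(\mathcal G,\ \alpha\le K)\ge1-3\varepsilon.\tag{5}$$

**2) Only the signs in $\mathcal H$ matter.** Regard $\alpha'=\alpha\mathbf 1\{\alpha\le K\}$ as a function of $f$, suppressing its other arguments. For $S\subseteq\mathcal B$, let $f^S$ be $f$ with $f_z$ replaced by $\vartheta G_z$ on $S$. Put

$$p_\vartheta[S]=\mathbb E_{\mathbb Q}\big[\alpha'(f^S)\,\beta\,\mathbf 1_{\mathcal G}\,\big|\,\omega\big].$$

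Taking $S=\mathcal B$ restores the true source, so $dP_\vartheta/dQ\ge p_\vartheta[\mathcal B]$.

Fix $\omega$, the positions, the guides, the marks and a piece. Let $F\in[0,K]$ be $\alpha'(f^{\mathcal H})$ as a function of the signs outside $\mathcal H$. Per unit of its $\beta\pi$-mass, the piece contributes $\mathbb E[F\rho(\vartheta f)]$ to $p_\vartheta[\mathcal B]$ and $\mathbb EF$ to $p_\vartheta[\mathcal H]$, where $\rho$ is as in Lemma 5. Also,

$$\|F\|_{q/(q-1)}\le K^{1/q}(\mathbb EF)^{1-1/q}\le2(1+\mathbb EF).$$

Hölder's inequality therefore gives $\mathbb E[F\rho(\vartheta f)]\ge(1-\varepsilon)\mathbb EF-\varepsilon$. Summing over pieces and averaging,

$$dP_\vartheta/dQ\ge(1-\varepsilon)\,p_\vartheta[\mathcal H]-\varepsilon\,\mathbb E_{\mathbb Q}[\beta|\omega].\tag{6}$$

**3) The list $\mathcal L$.** For each set $T$ of leaves, let $\eta_j(T)=\mathbb Q(T\subseteq\mathcal H\mid\omega,y^{(j)})$. Define

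$$\mathcal L=\{z:\eta_{J+1}(\{z\})\ge1/n\}.$$

Then $|\mathcal L|\le M$ and $\sum_T\eta_j(T)\le K^2$. The vectors $\eta_0,\dots,\eta_n$ form a reverse martingale in $\ell^2$ with norm at most $K$. Under $\mathbb Q$, the index $J$ is uniform and independent of $(U_2,\omega)$. Hence

$$\mathbb E_{\mathbb Q}\|\eta_J-\eta_{J+1}\|_2^2\le K^2/n,\qquad\sum_{T\not\subseteq\mathcal L}\eta_{J+1}(T)^2\le K^2/n .$$

Expand $\alpha'(f)=\sum_T\hat\alpha(T)f_T$, so that $\sum_T\hat\alpha(T)^2\le K^2$. Averaging $\alpha'(f^S)$ over $f$ keeps exactly the terms with $T\subseteq S$. Given $(\kappa,x,\xi,y^{(J)},\omega)$, the $\mathbb Q$-probability that $T\subseteq\mathcal H$ is $\eta_J(T)$, because $x$ depends on $y$ only through $y^{(J)}$. Using $\beta\mathbf 1_{\mathcal G}\le K$ and Cauchy–Schwarz,

$$\int\big|p_\vartheta[\mathcal H]-p_\vartheta[\mathcal H\cap\mathcal L]\big|\,dQ\le K\,\mathbb E_{\mathbb Q}\sum_{T\not\subseteq\mathcal L}|\hat\alpha(T)|\,\eta_J(T)\le\frac{2K^3}{\sqrt n}\le\varepsilon.\tag{7}$$

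**4) Conclusion.** The function $\alpha'$ ignores signs outside $\mathcal A$. So, for both values of $\vartheta$,

$$p_\vartheta[\mathcal H\cap\mathcal L]\ge p_*:=\mathbb E_{\mathbb Q}\big[\alpha'(f)\beta\,\mathbf 1_{\mathcal G}\mathbf 1\{\mathcal H\cap\mathcal L\cap\mathcal A=\emptyset\}\,\big|\,\omega\big].$$

By (6) and (7), $\int(p_*-dP_\vartheta/dQ)_+\,dQ\le3\varepsilon$. Thus $\mathrm{TV}(P_+,P_-)\le1-\int p_*\,dQ+6\varepsilon$, and (5) finishes the proof. ∎

### Appendix III: Proof of Lemma 2

Write $\Pi=(\kappa,x,y)$, and let $c$ range over the nodes on level $y$. Set

$$\delta=\frac{p\varepsilon e^{-q}}{8E},\qquad W=\Big\lceil\frac{e^qM}\delta\Big\rceil,\qquad L=\big\lceil\max\{16\lambda^2,(4EW/\varepsilon)^2\}\big\rceil .$$

A small $\delta'<\delta$ is chosen next, in step 6, independently of $\Gamma$. The integer $\Gamma$ is chosen last, as specified in step 3. None of these depends on the protocol or its length.

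**1) Heavy nodes.** Call a leaf *listed* if it belongs to $\mathcal L$. Define the $\mathbb Q$-martingale

$$\nu_t(v)=\mathbb Q(\text{some listed leaf lies below }v\mid\omega^t,\Xi).$$

Conditioning also on the whole source would not change it. Let $\tau_\delta(v)$ be the first $t$ with $\nu_t(v)\ge\delta$, or $\infty$ if there is none. Define $\tau_{\delta'}$ likewise.

These times are nondecreasing down the tree, and finite for ancestors of listed leaves. On any level, $\sum_v\nu_0(v)\le M$. By Doob's maximal inequality, the $\mathbb Q$-mean number of nodes on that level with $\tau_\delta<\infty$, given $\Xi$, is at most $M/\delta$. The same holds with $\delta'$.

**2) Flagged nodes.** Under $\mathbb P_0$, the observations are independent given $(\Pi,\omega^t)$, and each posterior changes only in its own sensor's slots. Let $I_t(c)$ be the divergence of the posterior from the prior for the guides below $c$ together with $B_c$. It is the sum of one term for each sensor, and it is a nonnegative submartingale. The priors for different $c$ are independent, so

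$$\sum_c\mathbb E_0I_N(c)\le I(U_1,U_2;\omega|\Pi)\le2E.\tag{8}$$

*Flag* $c$ when $I_t(c)$ first reaches $p/4$. By Doob's inequality, at most $8E/p$ nodes are flagged on average under $\mathbb P_0$.

**3) A good event.** For a listed leaf $z$, let $z(r)$ be its ancestor on level $r$, and put $z_i=z(r_i)$. We claim that the following hold together with $\mathbb P_0$-probability at least $1-4\varepsilon$.

- **(G1)** No listed leaf lies below a node $c$ that is flagged strictly before $\tau_\delta(c)$.
- **(G2)** At most $W$ nodes $c$ have $\tau_\delta(c)<\infty$.
- **(G3)** Let $z$ be listed and $1\le i\le L$. If $v$ lies on level $r_{2i}$ below $z_0$ and $\tau_{\delta'}(v)<\infty$, then the paths to $v$ and $z$ agree through level $r_{2i-1}+1$.
- **(G4)** For every listed $z$, either $\tau_{\delta'}(z_{2L})\le\tau_\delta(z_0)$, or $\tau_{\delta'}(z_{2i-1})>\tau_\delta(z_{2i-2})$ for all $1\le i\le L$.

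For (G1), more than $8E/(p\varepsilon)$ nodes are flagged with probability at most $\varepsilon$. A node flagged while $\nu_t(c)<\delta$ has a listed leaf below it with conditional $\mathbb Q$-probability less than $\delta$. Over the first $\lfloor 8E/(p\varepsilon)\rfloor$ flagged nodes, these probabilities sum to at most $e^{-q}$. By (4), (G1) fails with probability at most $2\varepsilon$. Markov's inequality and (4) show that (G2) fails with probability at most $\varepsilon$.

For (G3) and (G4), given a listed $z$, write $r\to r'$ if $\tau_{\delta'}(z(r'))\le\tau_\delta(z(r))$. This holds for $r'=r$, and it is preserved when $r$ increases or $r'$ decreases. For each level $r$, let $\Delta(r)$ collect the following distances over all listed $z$:

- the largest $d$ with $r\to r+d$;
- the largest $d$ with $r-d\to r$;
- for each $v$ on level $r$ with $\tau_{\delta'}(v)<\infty$, the distance from $v$ to its last common ancestor with $z$.

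The set $\Delta(r)$ is a function of $(\Xi,\omega)$. Its $\mathbb Q$-mean size given $\Xi$ is at most $M'=M(2+M/\delta')$.

Under $\mathbb Q$, given $(\Xi,\omega)$, the exponent $\kappa$ is uniform on $\Gamma$ values, whose windows $[g,\Gamma g)$ are disjoint. Whatever $\kappa$ is, each of $x$ and $y$ is uniform on one fixed interval, of length $\Gamma^{(J+1)\Gamma}\ge\Gamma g$. So $r_i$ leaves this interval with probability at most $(2L+1)/\Gamma$, and within it the law of $r_i$ given $\kappa$ is dominated by the uniform law. Each distance lies in at most one window. Therefore

$$\mathbb Q\big(\Delta(r_i)\cap[g,\Gamma g)\ne\emptyset\text{ for some }i\big)\le\frac{(2L+1)(2L+1+M')}\Gamma .$$

Choose $\Gamma$ so that this is at most $e^{-q}$. By (4), the event has $\mathbb P_0$-probability at most $\varepsilon$.

Outside that event, (G3) follows from (1). For (G4), suppose that $r_{2i-2}\to r_{2i-1}$. The largest forward distance at $r_{2i-2}$ is then at least $g$, hence at least $\Gamma g$, and so $r_{2i-2}\to r_{2L}$. The largest backward distance at $r_{2L}$ is now at least $g$, hence at least $\Gamma g$, and so $r_0\to r_{2L}$. This proves the claim.

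**4) Records.** Order the nodes $c$ with $\tau_\delta(c)<\infty$ by that time. Here and below, ties are broken by a fixed rule. *Admit* $c$ if it is among the first $W$ and was not flagged strictly before $t_0=\tau_\delta(c)$. Each admitted node receives a *record* of at most $L$ pairs $(v_i,\sigma_i)$, in one of two ways.

- **Immediate record.** If some node on level $r_{2L}$ below $c$ has $\tau_{\delta'}\le t_0$, choose one. Record its ancestors $v_i$ on the levels $r_{2i-1}$ and the directions $\sigma_i$ in which its path leaves them.
- **Gradual record.** Otherwise, for $i=1,\dots,L$, let $t_i$ be the least value of $\tau_\delta$ on level $r_{2i}$ below $c$. Then $t_i\ge t_{i-1}$. If $t_i=\infty$, stop. If not, choose a node attaining it, and let $v_i$ be its ancestor on level $r_{2i-1}$ and $\sigma_i$ the direction in which its path leaves $v_i$. If $\tau_{\delta'}(v_i)\le t_{i-1}$, stop. Otherwise record the pair.

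All other nodes have empty records. Each decision depends only on $\Pi$ and the outputs up to the corresponding stopping time.

On the good event, for every listed $z$, the record of $z_0$ consists of all $L$ pairs along the path to $z$. Indeed, $z_0$ is admitted by (G1) and (G2). An immediate record is correct by (G3). For a gradual record, the second alternative of (G4) must hold. Then $t_i\le\tau_\delta(z_{2i})<\infty$, the pairs are correct by (G3), and $\tau_{\delta'}(z_{2i-1})>\tau_\delta(z_{2i-2})\ge t_{i-1}$, so recording never stops early.

Choose a 1-Lipschitz $\psi:\mathbb R\to[0,1]$ that equals 1 on $[\lambda,\infty)$ and has mean $p$ at $L^{-1/2}$ times a sum of $L$ fair signs. Such a function exists: the linear ramp on $[\lambda-1,\lambda]$ has mean at most $p$ by Hoeffding's inequality, and we take its maximum with a suitable constant.

Let $\phi_c$ be the value of $\psi$ at the recorded score $L^{-1/2}\sum_i\sigma_i\xi_{v_i}$, averaged over fresh fair signs in place of the missing terms. For fixed $(\Pi,\omega)$, it is a $[0,1]$-valued function of the guides below $c$, with prior mean $p$. We next bound $\sum_c\mathbb E_0[(\phi_c-p)(B_c-p)]$.

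**5) Immediate records.** Write $\mathrm{kl}(a)$ for the divergence of Bernoulli($a$) from Bernoulli($p$). The standard bound $\mathrm{kl}(a)\ge(a-p)^2/(2\max\{a,p\})$ gives $\mathrm{kl}(a)\ge(a-p)^2/(4p)$ for $a\le2p$, and $\mathrm{kl}(a)\ge(a-p)/4$ for $a\ge2p$. Hence

$$|(a-p)(b-p)|\le4p\,\big(\mathrm{kl}(a)+\mathrm{kl}(b)\big)\quad\text{if }\min\{a,b\}\le2p.\tag{9}$$

For an immediate record, let $a$ and $b$ be the posterior means of $\phi_c$ and $B_c$ at time $t_0$. Data processing bounds $\mathrm{kl}(a)$ and $\mathrm{kl}(b)$ by the two terms of $I_{t_0}(c)$. The node was not flagged earlier, and only one posterior changes in a slot. So one of these terms is below $p/4$, and $\min\{a,b\}\le2p$.

By conditional independence, (9), optional stopping and (8), immediate records contribute at most $8pE$ in total.

**6) Gradual records.** Put $\zeta_i=\sigma_i\xi_{v_i}$ if pair $i$ is recorded, and $\zeta_i=0$ otherwise. Revealing the pairs in order gives

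$$\phi_c-p=\sum_{i=1}^L\zeta_iD_i,$$

where $D_i$ depends on $\zeta_1,\dots,\zeta_{i-1}$ and $|D_i|\le L^{-1/2}$.

Let $\mathcal F_t$ be generated by the whole source and $\omega^t$. Let $\Omega_{c,i}$ be the event that $c$ has a gradual record whose first $i-1$ pairs are recorded. This event is determined at time $t_{i-1}$, and on it $(B_c-p)D_i$ is $\mathcal F_{t_{i-1}}$-measurable. On $\Omega_{c,i}$, put

$$\mu_{c,i}=\mathbb E_{\mathbb Q}[\zeta_i\mid\mathcal F_{t_{i-1}}].$$

Couple the outputs under $\mathbb P_0$ and $\mathbb Q$ maximally, slot by slot, from time $t_{i-1}$ until $t_i\wedge N$. The total variation bound in (2) gives

$$\big|\mathbb E_0[\zeta_i|\mathcal F_{t_{i-1}}]-\mu_{c,i}\big|\le2\,\mathbb E_0\big[\text{energy spent in }(t_{i-1},t_i\wedge N]\ \big|\ \mathcal F_{t_{i-1}}\big].$$

This is the only step in the proof of Theorem 1(b) that uses non-coherence. For each $c$ the intervals are disjoint, and at most $W$ nodes are admitted. So gradual records contribute at most

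$$\frac{4EW}{\sqrt L}+\mathbb E_0\Sigma,\qquad\text{where }\ \Sigma=\sum_{c,i}\mathbf 1_{\Omega_{c,i}}|\mu_{c,i}|\le WL.$$

The first term is at most $\varepsilon$. For the second, write $\mu_{c,i}=\sum_vw_v\xi_v$. The weights depend only on $\Pi$ and the outputs up to $t_{i-1}$, and $\sum_v|w_v|\le1$. A node $v$ can be recorded only if $\nu_t(v)$ rises from below $\delta'$ at time $t_{i-1}$ to at least $\delta$. Doob's inequality therefore gives $|w_v|\le\delta'/\delta$.

Under $\mathbb Q$, given $\Pi$, the guides are fair signs independent of the outputs. Since $\sum_vw_v^2\le\delta'/\delta$,

$$\mathbb E_{\mathbb Q}\Sigma\le WL\sqrt{\delta'/\delta}.$$

By Markov's inequality and (4), we may choose $\delta'$, in terms of $\varepsilon,E,W,L,\delta$ alone, so that $\mathbb P_0(\Sigma>\varepsilon)\le\varepsilon/(WL)$. Then $\mathbb E_0\Sigma\le2\varepsilon$, and gradual records contribute at most $3\varepsilon$.

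**7) Conclusion.** Let $a_c$ and $b_c$ be the means of $\phi_c$ and $B_c$ given $(\Pi,\omega)$ under $\mathbb P_0$. Put $e_c=(a_c-p)(b_c-p)$. Conditional independence and steps 5 and 6 give $\mathbb E_0\sum_ce_c\le8pE+3\varepsilon$. When $e_c<0$, inequality (9) applies, so (8) gives $\mathbb E_0\sum_c(e_c)_-\le8pE$. Therefore

$$\mathbb E_0\sum_c(e_c)_+\le16pE+3\varepsilon.$$

Let $m_c$ be the probability, given $(\Pi,\omega)$, that $\mathcal H$ has a leaf below $c$. Then $m_c\le b_c$ and $\sum_cm_c\le2q$. Separating the cases $a_c\le2p$, then $a_c>2p\ge b_c$, and then $a_c,b_c>2p$, we get

$$a_cm_c\le2p\,m_c+16p\,\mathrm{kl}(a_c)+4(e_c)_+ .$$

On the good event, a leaf $z\in\mathcal H\cap\mathcal L\cap\mathcal A$ forces $\phi_{z_0}=1$. Using conditional independence once more,

$$\mathbb P_0(\mathcal H\cap\mathcal L\cap\mathcal A\ne\emptyset)\le4\varepsilon+\mathbb E_0\sum_ca_cm_c\le16\varepsilon+4pq+96pE .$$

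This is at most $17\varepsilon$ for small $p$. ∎

### Appendix IV: Single-sensor derivations

*Proof of Lemma 3.* Since $\Lambda_s\ge-s$ and $\mathbb E\Lambda_s\le s$, we have $\mathbb E|\Lambda_s|\le3s$.

We may take $|Y|=|\sqrt s+Z|$. Then $\big||Y|-\sqrt s\big|\le|Z|$ and $\sqrt s\le\mathbb E|Y|\le\sqrt{s+1}$. Together with the uniform expansion $\log I_0(t)=t-\frac12\log(1+t)+O(1)$, these give the formula for $w(s)$ and the moment bounds.

The function $w$ is continuous, and it is positive for $s>0$ by strict convexity of divergence. The bound $\log I_0(t)\le t^2/4$ gives $w(s)\ge s-s^2$. Hence $w(s)\ge c\log(1+s)$ for all $s$.

For $s\ge1$, the density of $|Y|$ at $u$ is $2ue^{-u^2-s}I_0(2u\sqrt s)\le C\min\{1,u\}$. The derivative of $\Lambda_s$ with respect to $|Y|$ at $u$ is $2\sqrt s\,(I_1/I_0)(2u\sqrt s)\ge c\sqrt s\min\{1,u\}$. This gives the density bound. ∎

*Proof of Theorem 2.* Let $V(r)=(1-\varepsilon)\log(A+|r|)$. We claim that, for large enough $A$ and all $r\in\mathbb R$ and $s\ge0$,

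$$V(r)-\mathbb EV(r-\Lambda_s)\le w(s).\tag{10}$$

Put $u=A+|r|$. Suppose first that $s\ge u^{1-\varepsilon/4}$. The density bound gives $\mathbb E\log|r-\Lambda_s|\ge\frac12\log s-C$, and $\log u\le(1+\varepsilon/3)\log s$. So the left side of (10) is at most $(\frac12-\frac\varepsilon6)\log s+C$, which is at most $w(s)$ for large $A$.

Now suppose that $s<u^{1-\varepsilon/4}$. Treating $|t|\le u/2$ and $|t|>u/2$ separately gives $V(r)-V(r-t)\le2|t|(\log u)/u$. Since $s\le(1+s)\log(1+s)$, the left side of (10) is at most

$$6s\,\frac{\log u}u\le12u^{-\varepsilon/4}(\log u)\log(1+s).$$

This too is at most $w(s)$ for large $A$, which proves (10).

Let $\Lambda$ be the log-likelihood ratio of all outputs given $\theta$, against silence. We may assume $\mathcal E<\infty$. Summing (10) over the slots gives

$$\mathcal E-\mathbb E\Lambda\ge V(R)-\mathbb EV(R-\Lambda)\ge V(R)-\log A-\mathbb E|R-\Lambda| .$$

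Rearranging,

$$\mathcal E\ge R+V(R)-\log A-2\,\mathbb E(R-\Lambda)_+ .$$

It remains to bound the last term. Let $f_{\max}$ bound the density of $\theta$, and let $t\ge0$. The event $|\theta-\hat\theta|\le e^{t/2-R}$ fails with probability at most $e^{-t}$. Under silence, it has probability at most $2f_{\max}e^{t/2-R}$. A change of measure gives

$$\Pr(\Lambda\le R-t)\le e^{-t}+2f_{\max}e^{-t/2}.$$

Hence $\mathbb E(R-\Lambda)_+\le1+4f_{\max}$. ∎

## References

[1] A. Ünsal and R. Knopp, "Distortion bounds and two-way protocols for one-shot transmission of correlated random variables," arXiv:1307.6459, 2013.

[2] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[3] J. P. M. Schalkwijk and L. I. Bluestein, "Transmission of analog waveforms through channels with feedback," *IEEE Trans. Inf. Theory*, 1967.

[4] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

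[5] R. S. Kennedy, *Fading Dispersive Communication Channels*, Wiley, 1969.

[6] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, 2002.

[7] W. Yang, G. Durisi and Y. Polyanskiy, "Minimum energy to send $k$ bits over multiple-antenna fading channels," arXiv:1507.03843, 2015.

[8] Y. Polyanskiy, H. V. Poor and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, 2011.

[9] V. Kostina, Y. Polyanskiy and S. Verdú, "Joint source-channel coding with feedback," arXiv:1501.07640, 2015.

[10] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, 2012.

[11] M. Braverman and J. Mao, "Simulating noisy channel interaction," arXiv:1409.4290, 2014.

[12] A. Ganor, G. Kol and R. Raz, "Exponential separation of communication and external information," *Proc. STOC*, 2016.

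[13] A. Rao and M. Sinha, "Simplified separation of information and communication," ECCC TR15-057, 2015.

[14] E. Viola, "The communication complexity of addition," *Combinatorica*, 2015.

[15] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[16] P. Keevash, N. Lifshitz, E. Long and D. Minzer, "Hypercontractivity for global functions and sharp thresholds," *J. Amer. Math. Soc.*, 2024.

[17] M. Braverman, "Interactive information complexity," *Proc. STOC*, 2012.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Ch. 9.

[20] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, 1970.
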